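# Shallow Half-Hyperbolic Tangent Networks with a Common Slope Beat the Jackson Rate on All Lipschitz Curves Exactly in Radon–Nikodým Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study uniform approximation of Lipschitz functions $f:[0,1]\to X$, where $X$ is a Banach space, by one-hidden-layer networks with $N$ half-hyperbolic tangent neurons. The neurons share one slope, and all parameters may depend on $f$. We prove that the Jackson rate $O(1/N)$ improves to $o(1/N)$ for every such $f$ if and only if $X$ has the Radon–Nikodým property. The same holds for arbitrary slopes if the sum of the norms of the outer coefficients stays bounded. For a common slope, a uniform version of the improvement characterizes superreflexivity, and its exponent is the infimum of the power types of the uniformly convex renormings of $X$. Some restriction on the architecture is necessary: the Radon–Nikodým characterization fails for two hidden layers when only the last one is counted.

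**Keywords:** half-hyperbolic tangent; Banach space-valued neural network approximation; direct and inverse theorems; Radon–Nikodým property; superreflexivity

**MSC:** 41A17; 41A25; 41A30; 41A65; 46B22

## 1. Motivation

Quantitative approximation by neural network (NN) operators goes back to Anastassiou [1]. Anastassiou and Karateke [2] study operators activated by

$$\widehat h_{\alpha,\gamma}(x)=\frac{1-\alpha e^{-\gamma x}}{1+\alpha e^{-\gamma x}},\qquad \alpha,\gamma>0,$$

and give trainability as a reason for choosing this function. For complex-valued $C^2$ functions they obtain the uniform rate $n^{-\lambda}$, $\lambda<1$, with higher rates at points where derivatives vanish. Banach space-valued versions appear in [3]. In these results the hidden parameters are fixed, and the estimates are the same in every Banach space. We ask whether training the parameters breaks the first-order barrier, and whether the answer depends on the space.

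A one-hidden-layer network with values in a Banach space $X$ has the form

$$F(x)=c_0+\sum_{j=1}^N c_j\,\widehat h_{\alpha_j,\gamma_j}(x),\qquad c_j\in X. \tag{1}$$

It has a *common slope* if all $\gamma_j$ are equal, as they are in the sums that define the operators of [2]. Its *outer weight* is $\sum_{j\ge1}\|c_j\|$. Let $E_N(f)$ be the infimum of the uniform error on $[0,1]$ over common-slope networks with at most $N$ neurons. For Lipschitz $f:[0,1]\to X$ we prove the following.

- $E_N(f)=o(1/N)$ exactly when the second differences of $f$ with step $\tau$ are $o(\tau)$ in $L^1$ (Theorem 3).
- This holds for all Lipschitz $f$ exactly when $X$ has the Radon–Nikodým property (RNP). The same is true for arbitrary slopes with bounded outer weight (Theorem 4).
- The number of dyadic widths with $NE_N(f)>\varepsilon$ is bounded over all $1$-Lipschitz $f$, for each $\varepsilon$, exactly when $X$ is superreflexive. Its growth as $\varepsilon\to0$ determines the convexity exponent of $X$ (Theorem 5).

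Thus training beats the Jackson rate on every Lipschitz curve in $\mathbb C$, $\ell^1$ or $L^p$, $1<p<\infty$, but not on every such curve in $L^1$ or $C[0,1]$. Theorem 6 treats other architectures.

For scalar functions, the worst-case rates of trained logistic networks are known up to a logarithm [4,5], and Goebbels [6] studies when $O$ cannot be replaced by $o$. The Banach space-valued rates in [7,8] concern Barron-type classes. The closest scalar result is Popov's proof of Newman's conjecture: every real Lipschitz function has rational approximants of degree $N$ with error $o(1/N)$; see [9]. It does not apply here, because the poles of a common-slope network are confined to fixed horizontal lines once the slope is chosen. On the geometric side, the link between uniform convexity and affine approximation of Lipschitz maps is known [10,11], and our martingale arguments follow Pisier [12]. To our knowledge, neither the RNP nor superreflexivity has previously been characterized by a rate of network approximation.

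Section 2 gives two properties of the activation function. Section 3 constructs curves that are hard to approximate, and Section 4 constructs the trained networks. Section 5 contains the main theorems, and Section 6 concludes.

## 2. Activation Function: A Bernstein Inequality and Local Corrections

Throughout, $X$ is a real Banach space of dimension at least two, with closed unit ball $B_X$. Complex spaces are regarded as real spaces. Constants $C$ are absolute unless a dependence is indicated. We write

$$y(t)=\tanh(t/2),\qquad \sigma=\frac{1+y}{2},\qquad \Delta_\tau^2f(x)=f(x+\tau)-2f(x)+f(x-\tau).$$

Since $\widehat h_{\alpha,\gamma}(x)=y(\gamma x-\ln\alpha)$, a translate of a neuron is a neuron with the same slope.

**Theorem 1** ([13])**.** *Let $a_1,\dots,a_n\in\mathbb R\setminus[-1,1]$, and let $r(u)=p(u)/\prod_k(u-a_k)$, where $p$ is a real polynomial of degree at most $n$. Then, for $|u|<1$,*

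$$|r'(u)|\le\frac1{\sqrt{1-u^2}}\sum_{k=1}^n\frac{\sqrt{a_k^2-1}}{|a_k-u|}\;\max_{[-1,1]}|r|.$$

The factor depends only on the poles. This yields a vector-valued form of Dolzhenko's bound on the variation of a rational function.

**Proposition 1.** *Fix $n$ neurons with a common slope and a compact interval $I$. There is $\beta\ge0$ with $\int_I\beta\le\pi n$ such that every $X$-valued network $G$ on these neurons satisfies*

$$\|G'(x)\|\le\beta(x)\max_I\|G\|$$

*in the interior of $I$. In particular, $\int_I\|G'\|\le\pi n\max_I\|G\|$.*

**Proof.** Let $u$ be the increasing affine function of $e^{\gamma x}$ that maps $I$ onto $[-1,1]$. Each neuron equals $1-2\alpha/(e^{\gamma x}+\alpha)$, so it is a rational function of $u$ of degree one with its pole in $(-\infty,-1)$. Apply Theorem 1 to $x^*\circ G$ and take the supremum over $x^*\in B_{X^*}$. Each of the $n$ terms of the factor in Theorem 1 has integral $\pi$ over $[-1,1]$. The chain rule finishes the proof. □

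A cluster of neurons can resolve details much finer than the width of one neuron, while having little effect far away.

**Proposition 2.** *Let $\varphi:[-1,1]\to X$ satisfy $\|\varphi\|_\infty+\operatorname{Lip}\varphi\le B$, and let $m\ge1$. There is a network $G$ with slope $1$, at most $m+2$ neurons and outer weight at most $C_mB$ such that*

$$\big\|(1-y(t)^2)\varphi(y(t))-G(t)\big\|\le C\,\frac Bm\,e^{-|t|},\qquad t\in\mathbb R.$$

**Proof.** Convolving $\varphi(\cos\theta)$ with Jackson's kernel gives an $X$-valued polynomial $P$ of degree at most $m$ with $\|\varphi-P\|_\infty\le CB/m$. As $1-y^2\le4e^{-|t|}$, it suffices to approximate $(1-y^2)P(y)$.

From $y'=(1-y^2)/2$ we see that $y^{(i)}$ is $1-y^2$ times a polynomial in $y$ of exact degree $i-1$. Hence

$$(1-y^2)P(y)=\sum_{i=1}^{m+1}b_i\,y^{(i)},\qquad \|b_i\|\le C_mB.$$

Replace each derivative by the forward difference quotient with step $\eta\le1$. The error is at most $C_mB\eta e^{-|t|}$, and only the neurons $y(t+l\eta)$, $0\le l\le m+1$, occur. Choose $\eta$ small in terms of $m$. □

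## 3. Construction of Lipschitz Curves from Martingales

A *tree* will mean a finitely branching rooted tree whose nodes carry values in $B_X$, each value being a specified convex combination of the values of the children. Products of the weights define the probabilities of the nodes. A *dyadic martingale* is a finite tree in which a node $z$ has children $z\pm d$ with weights $1/2$. We call $\|d\|$ the size of that jump.

Call $X$ *$q$-convex* if it has an equivalent norm whose modulus of convexity is at least $c\varepsilon^q$. This forces $q\ge2$. Let $q_X\in[2,\infty]$ be the infimum of such $q$. For example, $q_{\mathbb C}=2$, and $q_{L^p}=\max(2,p)$ for $1<p<\infty$.

**Theorem 2** ([12,14–16])**.**

*(1) $X$ has the RNP if and only if every Lipschitz $f:[0,1]\to X$ is differentiable almost everywhere. If $X$ fails the RNP, there are $\delta>0$ and an infinite tree, without leaves, in which every child is at distance at least $\delta$ from its parent.*

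*(2) If $X$ is not superreflexive, then for some $\varepsilon>0$ there are arbitrarily long dyadic martingales all of whose jumps have size at least $\varepsilon$.*

*(3) $X$ is superreflexive if and only if $q_X<\infty$. If $X$ is $q$-convex, then for an equivalent norm and some $c>0$,*

$$\Big|\frac{u+v}2\Big|^q+c\,|u-v|^q\le\frac{|u|^q+|v|^q}2. \tag{2}$$

We extend each Lipschitz $f:[0,1]\to X$ continuously by constants to $\mathbb R$, and put

$$D_\tau(x)=\frac{\|\Delta^2_\tau f(x)\|}{\tau},\qquad \Omega(f,\tau)=\int_{\mathbb R}D_\tau(x)\,dx.$$

If $f$ is $1$-Lipschitz, then $D_\tau\le2$, and $D_\tau$ vanishes outside $[-\tau,1+\tau]$. The next estimate is a standard telescoping argument; compare [11,12].

**Proposition 3.** *If $X$ is $q$-convex and $f$ is $1$-Lipschitz, then $\sum_{k\ge0}\int D_{2^{-k}}^{\,q}\le C_{X,q}$.*

**Proof.** Put $I(\tau)=\tau^{-q}\int|f(x+\tau)-f(x)|^q\,dx$, which is at most $C_{X,q}$ for $\tau\le2$. Apply (2) to the right and left difference quotients at $x$ and integrate. This gives $\int D_\tau^q\le C_{X,q}(I(\tau)-I(2\tau))$. Sum over $\tau=2^{-k}$. □

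**Definition 1.** *A generation of a tree is $(\varepsilon,\theta)$-marked if each of its nodes $z$ either has a single child, or has two children $z\pm v$ with weights $1/2$ and $\|v\|=\varepsilon$, and the nodes of the second kind have total probability at least $\theta$.*

**Proposition 4.** *If a tree has $K\le\infty$ generations that are $(\varepsilon,\theta)$-marked, then there is a $1$-Lipschitz $f:[0,1]\to X$ such that $NE_N(f)\ge2^{-11}\varepsilon\theta$ for $K$ distinct powers of two $N$.*

**Proof.** We construct functions $f_k$ whose derivatives are Lipschitz and take values in $B_X$. Each $f_k$ comes with finitely many disjoint *core intervals*, labelled by nodes of generation $k$. On a core interval, $f_k'$ equals the value of its label. The core intervals with a given label have total length greater than half the probability of that node. We start with a linear $f_0$ and the single core interval $[0,1]$.

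To pass to generation $k+1$, define a step function $\psi$ supported in the interiors of the core intervals, with integral zero on each of them.

- *Unmarked generation.* On a core interval labelled $z=\sum\lambda_iz_i$, let $\psi$ take the values $z_i-z$ in the proportions $\lambda_i$. Repeat this pattern with a short period over almost all of the interval.
- *Marked generation.* Take a large power of two $N$ and put $\tau=\theta/(64N)$. In a core interval whose label splits into $z\pm v$, use every period $[2i\tau,(2i+2)\tau]$ at distance at least $\tau$ from the endpoints. Let $\psi=v$ on the first half of the period and $\psi=-v$ on the second half. Put $\psi=0$ elsewhere.

Let $\phi(x)=\int_0^x\psi$, and let $f_{k+1}-f_k$ be the convolution of $\phi$ with a narrow box kernel. By convexity, $f_{k+1}'$ takes values in $B_X$. If the periods are short and the kernel is narrow enough, slightly shortened intervals of constancy serve as the new core intervals.

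Each $\|f_{k+1}-f_k\|_\infty$ can be made as small as we wish. We may therefore arrange that $f_k$ converges to a $1$-Lipschitz function $f$, that the chosen values of $N$ increase, and that at each marked generation

$$\|f-f_k-\phi\|_\infty\le\frac{\varepsilon\tau}{32},\qquad \max_{[\tau,1-\tau]}\|\Delta_\tau^2f_k\|\le\frac{\varepsilon\tau}8,$$

with at least $\theta/(4\tau)$ periods used. The second inequality holds for small $\tau$ because $f_k'$ is Lipschitz.

Fix a marked generation. Suppose that a common-slope network $F$ with $N$ neurons has error at most $\varepsilon\tau/32$. Then $G=\Delta^2_\tau F$ is a common-slope network with at most $3N$ neurons, and on $[\tau,1-\tau]$

$$\|G-\Delta_\tau^2\phi\|\le\tfrac38\varepsilon\tau,\qquad \|G\|\le3\varepsilon\tau.$$

At the midpoint of a period, $\Delta^2_\tau\phi=-2\tau v$. At its left endpoint, $\Delta^2_\tau\phi$ is $\tau v$ or $2\tau v$. So $G$ has variation at least $2\varepsilon\tau$ on the first half of each period. Proposition 1 now gives

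$$\frac{\varepsilon\theta}2\le\int_\tau^{1-\tau}\|G'\|\le9\pi N\varepsilon\tau=\frac{9\pi}{64}\,\varepsilon\theta,$$

which is false. Hence $E_N(f)\ge\varepsilon\tau/32=2^{-11}\varepsilon\theta/N$. □

## 4. Generation of $X$-Valued Trained Networks

The network has two parts. A regularly spaced part reproduces $f$ where it is nearly affine. Clusters from Proposition 2 are added where it is not.

**Proposition 5.** *Let $f$ be $1$-Lipschitz, $\gamma\ge1$ and $J\in\mathbb N$. Put $\delta=2^{-J}$, $\tau_j=2^{-j}/\gamma$ and*

$$Q=\sum_{j=0}^J\frac{2^j}{\delta}\int_{\{D_{\tau_j}>2^j\delta\}}D_{\tau_j}(x)\,dx. \tag{3}$$

*There is a network with common slope $\gamma$ and at most $C\gamma(J+Q)$ neurons, whose error is at most $CJ\delta/\gamma$ and whose outer weight is at most $\frac12+C_JQ$.*

**Proof.** *Step 1: choice of a grid.* For $a\in[0,1/\gamma)$, let $g(t)=\gamma f(a+t/\gamma)$. This function is $1$-Lipschitz and has variation at most $\gamma$. For $0\le j\le J$ and $t\in2^{-j}\mathbb Z$, put

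$$d_j(t)=2^j\|\Delta^2_{2^{-j}}g(t)\|=D_{\tau_j}(a+t/\gamma).$$

Call $(j,t)$ *large* if $d_j(t)>2^j\delta$. For $w\in\mathbb Z$, let $B_w$ be the sum of $d_j(t)$ over the large pairs with $t\in[w,w+1)$. The mean of $\sum_wB_w$ over $a$ is $\gamma\delta Q$. Fix $a$ with

$$\sum_wB_w\le\gamma\delta Q. \tag{4}$$

We shall approximate $g$ on $\mathbb R$ within $CJ\delta$, using slope $1$.

*Step 2: decomposition.* Let $p_j$ be the piecewise linear interpolant of $g$ on $2^{-j}\mathbb Z$. Then $\|g-p_J\|_\infty\le\delta$. For $j\ge1$, the difference $p_j-p_{j-1}$ is a sum of non-overlapping hat functions centred at the odd multiples $t$ of $2^{-j}$. Each is supported in one interval $[w,w+1]$, and has height $2^{-j}d_j(t)/2$ and Lipschitz constant $d_j(t)/2$. Discarding the hats that are not large costs at most $J\delta/2$.

Put $\mu_w=g(w+1)-g(w)$ and

$$P(t)=g(-\infty)+\sum_w\mu_w\int_w^{w+1}\sigma(t-s)\,ds.$$

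The function $\rho(t)=\ln(1+e^{-|t|})$ satisfies $\rho'=\sigma-\mathbf 1_{(0,\infty)}$ away from zero. Summation by parts gives

$$p_0(t)=P(t)-\sum_w(\mu_w-\mu_{w-1})\,\rho(t-w),\qquad \|\mu_w-\mu_{w-1}\|=d_0(w).$$

Discarding the terms with $d_0(w)\le\delta$ costs at most $C\delta$. Consequently,

$$\Big\|g-P-\sum_wR_w(\cdot-w)\Big\|_\infty\le CJ\delta,$$

where $R_w$ consists of the large hats in $[w,w+1]$, translated to $[0,1]$, and the retained multiple of $\rho$, if any.

*Step 3: the clusters.* We have $\rho=\ln\frac2{1+|y|}$, so $\rho/(1-y^2)$ is a Lipschitz function of $y\in[-1,1]$. On $0\le t\le1$ the change of variable $t\mapsto y$ is bi-Lipschitz, and $1-y^2$ is bounded below. Therefore

$$R_w=(1-y^2)\varphi_w(y),\qquad \|\varphi_w\|_\infty+\operatorname{Lip}\varphi_w\le CB_w.$$

If $B_w\ne0$, then $B_w>\delta$, and we apply Proposition 2 with $m=\lceil B_w/\delta\rceil$. This uses at most $4B_w/\delta$ neurons and has error at most $C\delta e^{-|t-w|}$.

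The errors sum to at most $C\delta$. By (4), at most $4\gamma Q$ neurons are used. Since $B_w\le2^{J+2}$, the integers $m$ are bounded in terms of $J$, so the total outer weight of the clusters is at most $C_J\gamma Q$.

*Step 4: the regular part.* At most $\gamma+2$ of the $\mu_w$ are nonzero. Replace each corresponding integral in $P$ by the Gauss–Legendre rule with $J$ nodes. Its weights are positive and sum to one, and it is exact in degree $2J-1$.

On the complex disc $|s-w-\frac12|\le2$, the function $\sigma(t-s)$ is holomorphic and differs from a constant by at most $Ce^{-|t-w|}$. By Taylor expansion, the quadrature error is at most $C4^{-2J}e^{-|t-w|}$. As $\|\mu_w\|\le1$, these errors sum to at most $C\delta$. This part has at most $(\gamma+2)J$ neurons and outer weight at most $\frac12\sum\|\mu_w\|\le\gamma/2$.

Finally, substitute $t=\gamma(x-a)$ and divide by $\gamma$. □

## 5. Approximation Results

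We begin with a single function in an arbitrary Banach space.

**Theorem 3.** *Let $f:[0,1]\to X$ be $1$-Lipschitz. The following are equivalent:*

*(1) $E_N(f)=o(1/N)$.*

*(2) There are networks (1) with $N$ neurons, arbitrary slopes and outer weight bounded independently of $N$, whose error is $o(1/N)$.*

*(3) There are networks (1) with $N$ neurons, a common slope and outer weight at most $1$, whose error is $o(1/N)$.*

*(4) $\Omega(f,\tau)\to0$ as $\tau\to0$.*

**Proof.** Clearly, statement (3) implies statements (1) and (2).

(4)⇒(3). Fix $J$. The quantity $Q$ of Proposition 5 tends to zero as $\gamma\to\infty$. Take $\gamma=N/(2CJ)$, with $C$ from that proposition. For large $N$ the network has at most $N$ neurons, outer weight at most $1$, and error at most $2C^2J^22^{-J}/N$. Let $J$ tend to infinity sufficiently slowly with $N$.

For the other two implications, fix $0<\lambda\le1/4$ and put $N=\lfloor\lambda/\tau\rfloor$. Let $F$ be a network of the stated kind with $N$ neurons and error $E=o(1/N)=o(\tau)$. The points outside $[\tau,1-\tau]$ contribute at most $8\tau$ to $\Omega(f,\tau)$.

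(1)⇒(4). The network $G(x)=F(x+\tau)-F(x)$ has at most $2N$ neurons, and $\|G\|\le\tau+2E$ on $[0,1-\tau]$. By Proposition 1,

$$\int_\tau^{1-\tau}\|\Delta^2_\tau F\|\le\tau\int_0^{1-\tau}\|G'\|\le2\pi N\tau(\tau+2E).$$

Hence $\Omega(f,\tau)\le8\tau+4E/\tau+2\pi N(\tau+2E)$, and $\limsup_{\tau\to0}\Omega(f,\tau)\le2\pi\lambda$. Let $\lambda\to0$.

(2)⇒(4). Let $B$ bound the outer weight. Write the neurons as $y_j(x)=y(\gamma_j(x-b_j))$, and put $R=\tau/\sqrt\lambda\ge2\tau$. Since $ty'(t)$ is bounded,

$$\int_{|x-b_j|>R}|\Delta^2_\tau y_j|\le\tau^2\int_{|x-b_j|>R/2}|y_j''|=2\tau^2\gamma_j\,y'(\gamma_jR/2)\le\frac{C\tau^2}R.$$

On the intervals $|x-b_j|\le R$ we use $D_\tau\le2$. This gives

$$\Omega(f,\tau)\le8\tau+4NR+4E/\tau+CB\tau/R.$$

Thus $\limsup_{\tau\to0}\Omega(f,\tau)\le(4+CB)\sqrt\lambda$. Let $\lambda\to0$. □

The main result follows.

**Theorem 4.** *The following are equivalent:*

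*(1) $X$ has the Radon–Nikodým property.*

*(2) $E_N(f)=o(1/N)$ for every Lipschitz $f:[0,1]\to X$.*

*(3) Every Lipschitz $f:[0,1]\to X$ is approximated with error $o(1/N)$ by networks (1) with $N$ neurons, arbitrary slopes and bounded outer weight.*

**Proof.** Statements (2) and (3) are equivalent by Theorem 3. If $X$ has the RNP, then $D_\tau\to0$ almost everywhere. Dominated convergence gives $\Omega(f,\tau)\to0$, and Theorem 3 gives (2).

Suppose that $X$ fails the RNP, and take the tree of Theorem 2(1). Replace each splitting $z=\sum\lambda_iz_i$ by three steps.

1. Move to $(z_i+z_j)/2$ with probability $\lambda_i\lambda_j$.
2. If $\|z_i-z_j\|\ge\delta/2$, make a symmetric jump of size $\delta/4$ along the segment $[z_i,z_j]$. Otherwise stay in place.
3. Move to $z_i$ or $z_j$, with the weights that preserve the mean.

By convexity,

$$\sum_{i,j}\lambda_i\lambda_j\|z_i-z_j\|\ge\sum_i\lambda_i\|z_i-z\|\ge\delta.$$

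Since $\|z_i-z_j\|\le2$, the jump in the second step occurs with probability at least $\delta/4$. The new tree therefore has infinitely many $(\delta/4,\delta/4)$-marked generations. By Proposition 4, statement (2) fails. □

**Remark 1.** *Training is necessary even for scalar functions. If, for each $N$, a set of $N$ common-slope neurons is fixed in advance, then some $f_s(x)=|x-s|$ is not approximated with error $o(1/N)$.*

Indeed, put $\tau=1/(100N)$, and take $\beta$ from Proposition 1 for these neurons and their translates by $\pm\tau$, on $[\tau,1-\tau]$. Let $s\in[\tau,1-2\tau]$ and suppose that $\|f_s-F\|_\infty\le\tau/8$. Then $G=\Delta_\tau^2F$ satisfies $|G|\le5\tau/2$ and $G(s)-G(s+\tau)\ge\tau$, so $\int_s^{s+\tau}\beta\ge2/5$. Such $s$ have measure at most $\frac52\cdot3\pi N\tau<\frac14$. For each $N$, the error is thus at least $1/(800N)$ on a set of $s$ of measure greater than $1/2$. Some $s$ belongs to infinitely many of these sets.

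We now count the dyadic widths at which the Jackson rate is not beaten by a factor $\varepsilon$:

$$\nu_X(\varepsilon)=\sup_{\operatorname{Lip}f\le1}\#\{k\ge0:\ 2^kE_{2^k}(f)>\varepsilon\},\qquad0<\varepsilon\le1.$$

**Theorem 5.**

*(1) If $X$ is $q$-convex, then $\nu_X(\varepsilon)\le C_{X,q}\,\varepsilon^{-q}\ln^{2q+1}(2/\varepsilon)$.*

*(2) If $\nu_X(\varepsilon)=O(\varepsilon^{-q})$ for some $q>0$, then $X$ is $p$-convex for every $p>q$.*

*(3) $\nu_X(\varepsilon)$ is finite for every $\varepsilon$ if and only if $X$ is superreflexive. In that case,*

$$\limsup_{\varepsilon\to0}\frac{\ln\nu_X(\varepsilon)}{\ln(1/\varepsilon)}=q_X.$$

**Proof.** (1) Fix a $1$-Lipschitz $f$ and $J\in\mathbb N$, and put $\delta=2^{-J}$. Call $k\ge0$ *good* if

$$\sum_{j=0}^J\int D_{2^{-k-j}}^{\,q}\le\delta^q.$$

By Proposition 3, at most $C_{X,q}J2^{qJ}$ integers are not good. For good $k$ and $\gamma=2^k$, formula (3) and $q\ge2$ give

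$$Q\le\delta^{-q}\sum_{j=0}^J2^{j(2-q)}\int D_{2^{-k-j}}^{\,q}\le1.$$

Proposition 5 then provides a network with at most $2^{k+l}$ neurons, where $l$ depends only on $J$ and $2^l\le CJ$. Its error bound shows that

$$2^{k+l}E_{2^{k+l}}(f)\le C_1J^22^{-J}.$$

Take the least $J$ for which the right side is at most $\varepsilon$. Then $J\le C\ln(2/\varepsilon)$ and $2^J\le C\varepsilon^{-1}\ln^2(2/\varepsilon)$. The bound $\nu_X(\varepsilon)\le l+C_{X,q}J2^{qJ}$ proves the claim.

(2) For a dyadic martingale, let $S_\varepsilon$ be the number of jumps of size at least $\varepsilon$ along a random path. We first show that

$$\mathbb E\,S_\varepsilon\le2K,\qquad K=\nu_X(2^{-13}\varepsilon)+1. \tag{5}$$

We may assume $K<\infty$. Suppose that $\mathbb P(S_\varepsilon\ge K)\ge1/2$. The size of a jump is determined by the node from which it starts. So we can insert pauses until, for each $i\le K$, the $i$-th jump of size at least $\varepsilon$ occurs in the same generation on all paths that have one, while all other paths pause.

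Replace each such jump $z\pm d$ by the jump $z\pm\varepsilon d/\|d\|$, followed by a mean-preserving step to $z\pm d$. This produces $K$ generations that are $(\varepsilon,1/2)$-marked. Proposition 4 gives $\nu_X(2^{-13}\varepsilon)\ge K$, a contradiction.

Hence $\mathbb P(S_\varepsilon\ge K)<1/2$ for every dyadic martingale. Applying this to subtrees gives $\mathbb P(S_\varepsilon\ge iK)\le2^{-i}$, and (5) follows.

Now let $p>q$. Grouping the jumps $d_k$ by size, we obtain from (5) a bound independent of the martingale:

$$\mathbb E\sum_k\|d_k\|^p\le\sum_{i\ge1}2^{-(i-1)p}\,\mathbb E\,S_{2^{-i}}\le C_{X,p}.$$

Following the method of [12], define $\Phi(z)=-\sup\mathbb E\sum_k\|d_k\|^p$, the supremum being over dyadic martingales that start at $z\in B_X$. This function is even and bounded. Joining two martingales at a new root gives

$$\Phi\Big(\frac{u+v}2\Big)\le\frac{\Phi(u)+\Phi(v)}2-\Big\|\frac{u-v}2\Big\|^p. \tag{6}$$

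Being bounded and midpoint convex, $\Phi$ is convex and Lipschitz on $\frac34B_X$. Taking $v=-u$ gives $\Phi(u)\ge\Phi(0)+\|u\|^p$.

Thus $U=\{\Phi\le\Phi(0)+2^{-p}\}$ is contained in $\frac12B_X$ and is the unit ball of an equivalent norm. If $u,v\in U$, then (6) and the Lipschitz bound show that $U$ contains the ball of radius $c\|u-v\|^p$ about $(u+v)/2$. The new norm therefore has modulus of convexity at least $c'\varepsilon^p$.

(3) If $X$ is superreflexive, finiteness follows from part (1) and Theorem 2(3). If it is not, Theorem 2(2) and inequality (5) show that $\nu_X$ takes the value $\infty$. The formula follows from parts (1) and (2). □

**Remark 2.** *If $X$ is superreflexive, $f$ is Lipschitz and $0<a<1/q_X$, then $E_N(f)=O(N^{-1}(\ln N)^{-a})$ along $N=2^k$, for $k$ in a set of density one.* To see this, apply Theorem 5(1) with $q_X<q<1/a$ and $\varepsilon=K^{-a}$. Only $o(K)$ of the integers $k\le K$ are exceptional. For complex-valued functions, any $a<1/2$ is allowed.

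We finish with other architectures. In the classical spaces without the RNP, no choice of hidden layers helps. In general, however, a second hidden layer can change the answer.

**Theorem 6.**

*(1) If $X$ contains an isomorphic copy of $c_0$ or $L^1[0,1]$, there are a Lipschitz $f:[0,1]\to X$ and $c>0$ such that*

$$\sup_x\Big\|f(x)-\sum_{j=0}^Nc_j\phi_j(x)\Big\|\ge\frac cN$$

*for all $N\ge1$, all $c_j\in X$ and all real functions $\phi_j$.*

*(2) There is a Banach space $Z$ without the RNP such that every Lipschitz $f:[0,1]\to Z$ is approximated with error $o(1/N)$ by networks $c_0+\sum_{j=1}^Nc_j\,y(\Psi_j(x))$, where the $\Psi_j$ are scalar networks (1) of unrestricted size.*

**Proof.** (1) Let $\mathcal G_n$ be the finite set of functions that vanish at $0$, take the values $\pm1/(2n)$ at $i/n$ for $1\le i\le n$, and are linear in between. They are $1$-Lipschitz. In $c_0$, let the coordinates of $f$ list $\bigcup_n\mathcal G_n$. In $L^1$, let $f(x)=\mathbf 1_{[0,x]}$. In either case, the Hahn–Banach theorem gives $M$ such that every $g\in\mathcal G_n$ equals $x^*\circ f$ for some $x^*\in X^*$ with $\|x^*\|\le M$.

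Take $n=N+2$. Choose $\lambda_1,\dots,\lambda_n$ with $\sum|\lambda_i|=1$ and $\sum_i\lambda_i\phi_j(i/n)=0$ for all $j$. Choose $g\in\mathcal G_n$ with $\sum\lambda_ig(i/n)=1/(2n)$. Applying the corresponding functional shows that the error is at least $1/(2nM)$.

(2) We use a real interpolation space of the kind studied by Pisier and Xu [17]. On $[0,1]$, let $\|v\|_{BV}=\|v\|_\infty+\operatorname{Var}v$, with essential variation. Let $Z=(BV,L^\infty)_{3/4,1}$, normed by

$$\|u\|_Z=\sum_{j\ge0}2^{-3j/4}\inf_{v\in BV}\big(\|v\|_{BV}+2^j\|u-v\|_\infty\big).$$

The space $BV$ is dense in $Z$ [18, Theorem 3.4.2], and

$$\|u\|_\infty\le\|u\|_Z\le C\|u\|_{BV}^{1/4}\|u\|_\infty^{3/4}. \tag{7}$$

The ball $B_{BV}$ is compact in $L^2$ by Helly's theorem. Each infimum above is therefore lower semicontinuous in $L^2$, and $B_Z$ is closed in $L^2$.

The curve $x\mapsto\min(x,\cdot)$ is Lipschitz into $BV$, hence into $Z$. Its right difference quotients with steps $\tau$ and $\tau/2$ differ by $1/2$ in $L^\infty$. So $Z$ fails the RNP.

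We need the following fact. For $0=x_1<\dots<x_m<1$ and $m\ge2$, the functions $\mathbf 1_{[x_i,1]}$ lie within $Cm^{-1/12}$, in $Z$, of a subspace of dimension at most $Cm^{2/3}\ln^3m$.

This comes from a standard low-rank approximation. Decomposing $\{i,\dots,m\}$ into dyadic intervals writes the matrix $(\mathbf 1_{i\le j})$ as $(\langle u_i,w_j\rangle)$, with Euclidean vectors of squared length at most $C\ln m$. The Johnson–Lindenstrauss lemma [19] gives a matrix of rank at most $C\eta^{-2}\ln^3m$ whose entries are within $\eta$ of it. Read the rows as step functions. By (7), each row error has $Z$-norm at most $Cm^{1/4}\eta$. Take $\eta=m^{-1/3}$.

Now let $f:[0,1]\to Z$ be $1$-Lipschitz, and let $\varepsilon=1/l$ with $l\in\mathbb N$, $l\ge2$. As an $L^2$-valued function, $f$ is the integral of its derivative, and $f'\in B_Z$ almost everywhere. The sets $LB_{BV}+\varepsilon B_Z$ are closed and convex in $L^2$, and they exhaust $Z$ as $L\to\infty$. Fix $L$ such that $f'$ lies in this set outside a set $S$ of measure at most $\varepsilon^2$.

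Divide $[0,1]$ into $nl$ equal cells. Call a cell *bad* if $S$ occupies more than a fraction $\varepsilon$ of it. There are at most $n$ bad cells. On any other cell, the mean of $f'$ is within $2\varepsilon$ of $LB_{BV}$. By (7), it is within $3\varepsilon$ of a step function with at most $C_{L,\varepsilon}$ jumps and $BV$-norm at most $L$.

All these step functions have the form $\sum_{i\le m}a_i\mathbf 1_{[x_i,1]}$ with $\sum|a_i|\le L$, for a common set of points with $n\le m\le C_{L,\varepsilon}n$. For large $n$, the fact above places them within $\varepsilon$ of one subspace of dimension at most $n$. Add to it the means of $f'$ on the bad cells and the values $f(i/n)$, $0\le i<n$. The resulting space $W$ has dimension at most $3n$, and every cell mean is within $4\varepsilon$ of $W$.

Summing over at most $l$ consecutive cells shows that $f$ is within $4\varepsilon/n$ of $W$ at every cell endpoint. By linear interpolation, $f$ is within $5\varepsilon/n$ of a function $\sum_{j\le3n}c_j\phi_j$ with real Lipschitz $\phi_j$. Each $\phi_j$ is a uniform limit of scalar networks $\Psi$, and $2y(\eta\Psi)/\eta\to\Psi$ uniformly as $\eta\to0$. Since $\varepsilon$ is arbitrary, the claim follows. □

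## 6. Conclusions

For univariate Lipschitz functions, the gain from training a common-slope half-hyperbolic tangent network is governed by the geometry of the target space. The Radon–Nikodým property decides whether every function gains. Superreflexivity decides whether the gain is uniform in the sense of Theorem 5, and $q_X$ gives its exponent. These are statements about best approximation, and they make no claim about a training algorithm.

One case is not settled: one hidden layer with both distinct slopes and unbounded outer weight. There the RNP is still sufficient for the rate $o(1/N)$, and Theorem 6(1) excludes that rate whenever $X$ contains $c_0$ or $L^1$. We have not proved that the RNP is necessary in every space.
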